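# Derivative Estimation on Arbitrary Designs: Locally Weighted Least Squares and Minimax Risk up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin (2015) found the bias, variance and limit law of a locally weighted least squares derivative estimator at interior points of an equidistant design. We remove both restrictions. The regression function lies in a known Hölder ball of order $\beta>1$, the error variance is known, and the fixed design is only required to determine polynomials of degree less than $\beta$. With one covariate, a window chosen through an orthogonal polynomial brings least squares within a constant factor of the finite-sample Gaussian minimax risk. We give that risk in closed form, up to constants that do not depend on the design, the point or the sample size. With any number of covariates, we show that one linear smoother and one prior attain the minimax risk up to constants, simultaneously for all derivatives of order less than $\beta$ at all points of any given bounded set. This also determines the minimax averaged square error, with no logarithmic gap.

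**Keywords:** nonparametric derivative estimation, locally weighted least squares, irregular design, minimax risk, orthogonal polynomials, Whitney extension

## 1. Introduction

In many regression problems the quantity of interest is a rate of change. Examples are the velocity of growth (Ramsay and Silverman, 2002) and the sign changes of a slope that reveal the features of a curve (Chaudhuri and Marron, 1999). The observation points seldom form a grid. They have gaps, clusters and repeated values, and derivatives are especially sensitive to these irregularities.

Three lines of work bear on the problem: difference-based methods, local polynomial regression (LPR), and minimax linear estimation. In the first, Charnigo et al. (2011) and De Brabanter et al. (2013) averaged symmetric difference quotients. Wang and Lin (2015) fitted them by locally weighted least squares regression (LWLSR). For a function with five continuous derivatives they obtained mean square error of order $n^{-8/11}$ at interior points of an equidistant design, and they left general designs and the boundary for further study. Later papers treat higher orders and boundary points (Dai et al., 2016; Wang et al., 2022), heavy tails (Wang et al., 2019), and random designs with a density (Liu and De Brabanter, 2018).

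For LPR, asymptotic minimax efficiency is known under a positive design density (Fan et al., 1997; Cheng et al., 1997). Gaïffas (2005) allowed a regularly varying density, and Chang and Braun (2026) studied further bias reduction. The standard finite-sample bounds assume that a local Gram matrix is well conditioned (Tsybakov, 2009, Section 1.6).

Minimax linear estimation needs no such condition. For one derivative at one point, a convex program gives a linear estimator within a factor $1.25$ of the minimax risk (Donoho, 1994; see also Sacks and Ylvisaker, 1978; Armstrong and Kolesár, 2018). For errors summed over many points, linear estimators lose a constant factor on orthosymmetric, quadratically convex sets (Donoho et al., 1990). They lose at most a logarithmic factor on linear images of intersections of centered ellipsoids (Juditsky and Nemirovski, 2018).

On a general design these results leave three questions. The convex program does not give the risk explicitly or say whether least squares attains it. Its solutions need not be the derivatives of one function. Its least favorable functions change with the point, so it gives no lower bound for a global criterion. We settle all three questions up to constants that are uniform over designs.

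- With one covariate, LWLSR with an explicit window attains the pointwise minimax risk, which has a closed form (Theorem 3).
- In every dimension, the derivatives of one fitted function attain all the pointwise risks (Theorems 4 and 6).
- In every dimension, one prior is least favorable at all points (Theorem 5). Hence the minimax averaged error is the average of the pointwise risks (Corollary 7).

To our knowledge these statements are new. The multivariate proofs draw on work on Whitney's extension problem, credited where it is used.

Section 2 motivates and defines the estimator, and Section 3 states its properties. Section 4 treats several covariates. Examples are in Section 5 and limitations in Section 6. The proofs are in Appendices A–F.

## 2. Motivation and Estimation Methodology

We first identify the feature of the equidistant estimator that extends to other designs, and then define the window.

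### 2.1 Motivation

Consider the model
$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$
where the $x_i\in\mathbb R$ are fixed and may repeat. The errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Fix $\beta>1$ and $L>0$, and put $r=\lceil\beta\rceil-1$ and $\alpha=\beta-r\in(0,1]$. Define
$$[m]=\sup_{s\ne t}\frac{|m^{(r)}(s)-m^{(r)}(t)|}{|s-t|^\alpha},\qquad \mathcal F=\{m\in C^r(\mathbb R):[m]\le L\}.$$
A function on $[0,1]$ extends to $\mathbb R$ with the same seminorm. The setting of Wang and Lin is $\beta=5$ with $|m^{(5)}|\le L$.

Our only assumption on the design, in force throughout, is the following.

**(D)** No nonzero polynomial of degree at most $r$ vanishes at all the $x_i$.

On the line this means that there are at least $r+1$ distinct points. If (D) fails, then at every point some derivative of order at most $r$ is not identifiable.

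For $0\le\nu\le r$ the benchmark is
$$R_\nu(x)=\inf_T\sup_{m\in\mathcal F}E\big(T-m^{(\nu)}(x)\big)^2,$$
computed for the given design under Gaussian errors, with the infimum over all estimators. Our upper bounds hold for every error law in (1).

When $x_i=i/n$, the estimator of Wang and Lin is the value of $b_1$ that minimizes
$$\sum_{j=1}^k\frac{j^2}{n^2}\Big(\frac{Y_{i+j}-Y_{i-j}}{2j/n}-b_1-b_3\frac{j^2}{n^2}\Big)^2$$
over $(b_1,b_3)$. This is the odd part of the least squares fit of a quartic to $Y_{i-k},\dots,Y_{i+k}$. Symmetric pairs are lost on a general design, but the quartic fit remains.

The difficulty is the window. Counting observations does not help, since a large cluster may carry almost no information about a slope. We measure instead the information about the *highest* fitted coefficient.

### 2.2 Estimation Methodology

A *window* has a center $x$, a radius $h>0$ and an end weight $\tau\in[0,1]$. Its weights $w_i$ equal $1$, $\tau$ or $0$ according as $|x_i-x|$ is less than, equal to or greater than $h$. Put
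$$\|g\|_w^2=\sum_iw_ig(x_i)^2,\qquad \gamma=\min\{\|P\|_w^2:P\text{ monic of degree }r\}.$$
Let $\mathcal P$ be the polynomials of degree at most $r$. If $\gamma>0$, the fit
$$\hat P=\arg\min_{P\in\mathcal P}\sum_iw_i\big(Y_i-P(x_i)\big)^2 \tag{2}$$
is unique. We estimate $m^{(\nu)}(x)$ by $\hat P^{(\nu)}(x)=\sum_il_iY_i$.

Fix a constant $\lambda>0$. The window is *balanced* if
$$\tfrac12\lambda\sigma^2\le L^2h^{2\alpha}\gamma\le2\lambda\sigma^2. \tag{3}$$
Thus the noise level $\sigma/\sqrt\gamma$ of the highest coefficient matches the possible change $Lh^\alpha$ in $m^{(r)}$. The rule does not depend on $\nu$.

A balanced window exists at every $x$. Let $h(x)$ be the least radius for which $L^2h^{2\alpha}\gamma\ge\lambda\sigma^2$ with $\tau=1$. It is finite by (D), and it is bounded away from zero because $\gamma$ is bounded. At this radius the reverse inequality holds for $\tau=0$. The minimum defining $\gamma$ can be restricted to the compact set of monic polynomials with all zeros in $[x-h,x+h]$. So $\gamma$ is continuous in $\tau$, and some $\tau$ gives equality.

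## 3. Properties of the Derivative Estimation

We give bias and variance bounds for any window, and then show that balanced windows are optimal. The letters $c,C$ denote positive constants that depend only on $\beta$, $\lambda$ and, later, the dimension. The symbol $\asymp$ means equality up to such constants.

### 3.1 Bias, Variance and Minimax Risk

Take a window with $\gamma>0$. Let $p_0,\dots,p_r$ be its orthonormal polynomials, and let $\pi$ be the monic multiple of $p_r$, so that $\|\pi\|_w^2=\gamma$. As for any orthogonal polynomial, the zeros $z_1,\dots,z_r$ of $\pi$ are real and simple, and they lie in the window. Order them so that the distances $\rho_j=|z_j-x|$ are nondecreasing, and set $\rho_0=0$. Define
$$K_\nu=\sum_{j=0}^rp_j^{(\nu)}(x)^2,\qquad \Delta_\nu=\rho_r^\alpha\prod_{j=\nu}^{r-1}\rho_j,\qquad b_\nu=h^\alpha\sqrt{\gamma K_\nu}+2^{r+1}\Delta_\nu .$$

**Theorem 1 (Bias and Variance)** *Assume model (1) with $m\in\mathcal F$. For every window with $\gamma>0$ and every $0\le\nu\le r$,*
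$$Var[\hat P^{(\nu)}(x)]\le\sigma^2K_\nu,\qquad |Bias[\hat P^{(\nu)}(x)]|\le Lb_\nu .$$
*The first bound is an equality if $\tau\in\{0,1\}$. Suppose further that $\beta$ is an integer and $m\in C^\beta$. Let $\pi_+$ be $(t-x)^\beta$ minus its least squares fit from $\mathcal P$, and let $\vartheta=\sup_{|t-x|\le h}|m^{(\beta)}(t)-m^{(\beta)}(x)|$. Then*
$$\Big|Bias[\hat P^{(\nu)}(x)]+\frac{m^{(\beta)}(x)}{\beta!}\pi_+^{(\nu)}(x)\Big|\le\vartheta b_\nu .$$

**Corollary 2 (Asymptotic Normality)** *Under the assumptions of the second part of Theorem 1, take a sequence of designs and windows, with the error law fixed. Put $s^2=\sigma^2\sum_il_i^2$. If $\max_il_i^2/\sum_il_i^2\to0$ and $\vartheta b_\nu/s\to0$, then*
$$\frac1s\Big(\hat P^{(\nu)}(x)-m^{(\nu)}(x)+\frac{m^{(\beta)}(x)}{\beta!}\pi_+^{(\nu)}(x)\Big)\xrightarrow{d}N(0,1).$$

The main result of this section is that, on a balanced window, no estimator improves on these bounds by more than a constant factor.

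**Theorem 3 (Pointwise Minimax Risk)** *Assume (1) and (D). For every $x\in\mathbb R$, every balanced window centered at $x$ and every $0\le\nu\le r$,*
$$c\,(\sigma^2K_\nu+L^2\Delta_\nu^2)\le R_\nu(x)\le\sup_{m\in\mathcal F}MSE[\hat P^{(\nu)}(x)]\le C\,(\sigma^2K_\nu+L^2\Delta_\nu^2).$$
*The right side is at most $CL^2h^{2(\beta-\nu)}$. The constants do not depend on $n$, the design, $x$, $L$ or $\sigma$.*

For the first derivative and $\beta=5$, the formula reads
$$R_1(x)\asymp\sigma^2\sum_{j=1}^4p_j'(x)^2+L^2\pi(x)^2 .$$
No eigenvalue condition is imposed, and the local Gram matrix may be arbitrarily ill conditioned.

### 3.2 The Equidistant Design and Its Boundaries

Let $x_i=i/n$, $\beta=5$ and $\nu=1$, with $L$ and $\sigma$ fixed. At an interior design point take $h=k/n$ and $\tau=1$. As $k\to\infty$ the rescaled orthogonal polynomials converge to the Legendre polynomials, which gives
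$$K_1\sim\frac{75}{8}\frac{n^2}{k^3},\qquad \frac{\pi_+'(x)}{5!}\sim\frac{h^4}{504},\qquad \gamma\sim\frac{128}{11025}nh^9,\qquad b_1=O(h^4).$$
So Theorem 1 contains the variance and bias formulas of Wang and Lin. Corollary 2 gives their limit law when $k\to\infty$ and $k=O(n^{10/11})$. Their optimal $k$, with $L$ in place of $|m^{(5)}(x)|$, is balanced for $\lambda=10368$ and large $n$.

For every $x\in[0,1]$ we have $\gamma\asymp nh^9$ when $C/n\le h\le1$. Theorem 3 therefore gives the rate $n^{-8/11}$ up to the endpoints, in agreement with the classical theory of LPR. The boundary needs no separate rule.

### 3.3 One Curve for All Derivatives

The function $h(\cdot)$ is $1$-Lipschitz, because the interval of radius $h(x)+|x-y|$ about $y$ contains the interval of radius $h(x)$ about $x$. Hence the conditions $t_0=0$ and $t_{j+1}=t_j+h(t_j)/4$ define an increasing sequence $(t_j)_{j\in\mathbb Z}$ that is unbounded in both directions.

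Fix once and for all a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Put $\chi_j(t)=\chi\big((t-t_j)/(t_{j+1}-t_j)\big)$. Let $\hat P_j$ be the fit (2) on a balanced window with center $t_j$ and radius $h(t_j)$, and define
$$\hat m=\sum_j(\chi_{j-1}-\chi_j)\hat P_j. \tag{4}$$

**Theorem 4 (Simultaneous Optimality)** *Assume (1) and (D). The curve (4) is smooth and linear in the data, and*
$$\sup_{m\in\mathcal F}MSE[\hat m^{(\nu)}(x)]\le CR_\nu(x)\qquad\text{for all }x\in\mathbb R,\ 0\le\nu\le r.$$

On regular designs it is known that the derivatives of one fit can have optimal rates (Stone, 1985). Theorem 4 shows that this holds point by point on every design satisfying (D).

## 4. Derivative Estimation with Several Covariates

Now let $x_i\in\mathbb R^d$ with $d\ge1$. Define $[m]$ as the largest $\alpha$-Hölder constant of the partial derivatives of order $r$. Then $\mathcal F$, (D) and $R_\nu(x)$ keep their meaning, with $\nu$ a multi-index and $|\nu|\le r$.

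A pointwise lower bound uses functions adapted to one point. It leaves open whether an estimator could do much better at most points, whatever $m$ is. The next theorem excludes this.

**Theorem 5 (One Least Favorable Prior)** *Assume (1) in $\mathbb R^d$ with Gaussian errors, and (D). There is a prior $\Pi$ on $\mathcal F$, depending on the design, such that for every $x\in\mathbb R^d$, every $|\nu|\le r$ and every estimator $T$,*
$$\int E_m\big(T-\partial^\nu m(x)\big)^2\,d\Pi(m)\ge cR_\nu(x).$$

The matching upper bound uses the linear extension theorem of Fefferman (2009).

**Theorem 6 (One Linear Smoother)** *Assume (1) in $\mathbb R^d$ and (D). For every bounded set $\Omega$ there is a linear map $Y\mapsto\hat m\in C^r(\mathbb R^d)$ such that*
$$\sup_{m\in\mathcal F}MSE[\partial^\nu\hat m(x)]\le CR_\nu(x)\qquad\text{for all }x\in\Omega,\ |\nu|\le r.$$
*The constant depends only on $\beta$ and $d$.*

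These theorems determine the mean averaged square error (MASE), which is the global criterion of Wang and Lin. The evaluation points need not be design points.

**Corollary 7 (Minimax MASE)** *Under the assumptions of Theorem 5, for all points $u_1,\dots,u_N$, all weights $a_1,\dots,a_N\ge0$ and all $|\nu|\le r$,*
$$\inf_{T_1,\dots,T_N}\ \sup_{m\in\mathcal F}\ \sum_ja_jE\big(T_j-\partial^\nu m(u_j)\big)^2\asymp\sum_ja_jR_\nu(u_j),$$
*with constants that depend only on $\beta$ and $d$. This order is attained by the smoother of Theorem 6 with $\Omega\supset\{u_1,\dots,u_N\}$, and by (4) when $d=1$.*

Least squares of degree $r$ cannot serve as the smoother when $d=2$, however it is weighted.

**Proposition 8** *Let $d=\beta=2$ and $L=\sigma=1$, and let $n$ be a multiple of $4$. There is a design satisfying (D) on which $R_{(1,0)}(0)\le Cn^{-1/2}$, while every full-rank local linear estimator of $\partial_1m(0)$ with nonrandom nonnegative weights has maximal mean square error at least $1/16$.*

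## 5. An Example

Let $d=1$, $\beta=5$ and $L=\sigma=1$. For large $n$, put $n/5$ observations at each of $-2a,-a,a,2a,1$, where $a=n^{-1/10}$. Every window with $\gamma>0$ contains all five sites, so $\hat P$ interpolates the five site means. The usual bound $L^2h^8$ does not even tend to zero.

At the origin, $\hat P'(0)$ is the symmetric difference
$$\frac{8(\bar Y_a-\bar Y_{-a})-(\bar Y_{2a}-\bar Y_{-2a})}{12a}.$$
Its maximal bias is $a^4/30$ and its variance has order $1/(na^2)$. At $x=a$ the variance is again $O(1/(na^2))$, but the interpolation error formula gives maximal bias $a^3(1-a)/20$. Theorem 3 yields
$$R_1(0)\asymp n^{-4/5},\qquad R_1(a)\asymp n^{-3/5}.$$
Two points of one cluster thus have different minimax exponents, and symmetry accounts for the difference. The single curve (4) attains both.

## 6. Discussion

On the line, the optimality of LWLSR requires neither equal spacing nor distance from the boundary, provided that the window balances the highest coefficient. In higher dimensions local least squares can fail, but one smoother and one prior still determine all the pointwise and averaged risks.

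The results have several limits. The constants are not sharp, and for one derivative at one point the convex program of Donoho (1994) has the better guarantee. The window uses $\beta$ and $L/\sigma$, although misjudging $L/\sigma$ by a fixed factor only changes $\lambda$. For random designs the statements are conditional on the design. The smoother of Theorem 6 is not given by an explicit formula, and it would be useful to find one.

## Appendix A. Proof of Theorem 1 and Corollary 2

For $g\in C^r$ with $[g]<\infty$, use divided differences to define
$$u(t)=\big(g[z_1,\dots,z_r,t]-g[z_1,\dots,z_r,x]\big)\,\pi(t).$$
By Newton's interpolation formula, $g-u\in\mathcal P$. The Hermite–Genocchi formula writes each divided difference as an integral of $g^{(r)}$ over a simplex of volume $1/r!$. Hence $|u(t)|\le[g]\,|t-x|^\alpha|\pi(t)|$, and
$$\|u\|_w\le[g]\,h^\alpha\sqrt\gamma. \tag{5}$$

The function $u$ vanishes at $x,z_1,\dots,z_r$, with a double zero if $x=z_1$. By Rolle's theorem, $u^{(j)}$ has a zero in $I_j=[x-\rho_j,x+\rho_j]$ for each $0\le j\le r$. Therefore
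$$\sup_{I_r}|u^{(r)}|\le[g](2\rho_r)^\alpha,\qquad \sup_{I_j}|u^{(j)}|\le2\rho_j\sup_{I_{j+1}}|u^{(j+1)}|\quad(j<r).$$
It follows that
$$|u^{(\nu)}(x)|\le2^{r+1}[g]\,\Delta_\nu\le2^{r+1}[g]\,h^{\beta-\nu}. \tag{6}$$
Both (5) and (6) use only the seminorm of $g$ on the window.

Let $H$ be the weighted projection onto $\mathcal P$, and take $g=m$. Since $Hm-m=Hu-u$, the bias is $(Hu)^{(\nu)}(x)-u^{(\nu)}(x)$. Expanding $Hu$ in the $p_j$ gives $|(Hu)^{(\nu)}(x)|\le\sqrt{K_\nu}\|u\|_w$. With (5) and (6), this proves the bias bound.

Next, $l_i=w_i\sum_jp_j(x_i)p_j^{(\nu)}(x)$. Since $w_i^2\le w_i$, we have $\sum_il_i^2\le K_\nu$, with equality if all $w_i\in\{0,1\}$.

For the expansion, write $m=m^{(\beta)}(x)(t-x)^\beta/\beta!+g$. The first term has bias $-m^{(\beta)}(x)\pi_+^{(\nu)}(x)/\beta!$. The second has seminorm at most $\vartheta$ on the window, so its bias is at most $\vartheta b_\nu$ in absolute value.

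Corollary 2 follows from this expansion and Lindeberg's theorem for $\sum_il_i\epsilon_i$. ∎

## Appendix B. Proof of Theorem 3

We begin with notation and two standard lemmas, valid in every dimension. Let $J_xf\in\mathcal P$ be the Taylor polynomial of $f$ of degree $r$ at $x$, called its jet. Put
$$\|f\|_*=\max\Big\{\frac{[f]}L,\ \frac1\sigma\Big(\sum_if(x_i)^2\Big)^{1/2}\Big\},\qquad \omega_\nu(x)=\sup_{\|f\|_*\le1}|\partial^\nu f(x)|,$$
$$|P|_{x,\delta}^2=\sum_{|\mu|\le r}\frac{(\partial^\mu P(x))^2}{\delta^{2(\beta-|\mu|)}}.$$
A *cutoff for* $(x,\delta)$ is a smooth $\theta$, supported in the open ball of radius $\delta$ about $x$, with $|\partial^\mu\theta|\le C\delta^{-|\mu|}$ for $|\mu|\le r+1$.

The first lemma is a crude form of the modulus bound of Donoho (1994).

**Lemma 9** *If a linear functional satisfies $|\Lambda f|\le\omega\|f\|_*$ for all $f$, then some linear estimator of $\Lambda m$ has mean square error at most $\omega^2$ on $\mathcal F$. Moreover, $\Phi(-1)\,\omega_\nu(x)^2\le R_\nu(x)\le\omega_\nu(x)^2$, where $\Phi$ is the standard normal distribution function.*

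*Proof.* Give pairs $(f,v)$ with $v\in\mathbb R^n$ the seminorm $\max\{[f]/L,|v|/\sigma\}$. By the Hahn–Banach theorem, extend $\Lambda$ from the subspace where $v_i=f(x_i)$. This gives $\Lambda f=\Lambda_1f+\sum_il_if(x_i)$, where $|\Lambda_1f|\le b[f]/L$ and $b+\sigma|l|\le\omega$. The estimator $\sum_il_iY_i$ has risk at most $b^2+\sigma^2|l|^2\le\omega^2$.

If $\|f\|_*\le1$, the mean vectors under $f$ and $-f$ are at most $2\sigma$ apart. Every test between them then has average error probability at least $\Phi(-1)$. Applied to the sign of $T$, this shows that the average of the two risks is at least $\Phi(-1)(\partial^\nu f(x))^2$. ∎

**Lemma 10** *If $\theta$ is a cutoff for $(x,\delta)$, then $[\theta g]\le C([g]+|J_xg|_{x,\delta})$.*

*Proof.* Put $M=[g]+|J_xg|_{x,\delta}$. On the closed ball, Taylor's theorem bounds $\partial^\mu g$ by $CM\delta^{\beta-|\mu|}$ and its $\alpha$-Hölder constant by $CM\delta^{r-|\mu|}$, for $|\mu|\le r$. Leibniz's rule gives the claim for two points of the ball. If one point lies outside, replace it by the point where the joining segment meets the sphere. All derivatives of $\theta g$ vanish at both of these points. ∎

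Now let $d=1$. The next lemma replaces the usual eigenvalue condition.

**Lemma 11** *For a balanced window and any cutoff $\theta$ for $(x,h)$,*
$$\|\theta g\|_*\le C\big([g]/L+\|g\|_w/\sigma\big).$$

*Proof.* We first show that
$$\max_{|t-x|\le h}|P(t)|\le(4h)^r\|P\|_w/\sqrt\gamma\qquad(P\in\mathcal P). \tag{7}$$
By scaling, take the window to be $[-1,1]$. Let $P\neq0$ have complex zeros $\zeta_1,\dots,\zeta_q$, and let $\zeta_j'$ be the point of $[-1,1]$ nearest to $\zeta_j$. For $t\in[-1,1]$, both $|t-\zeta_j'|$ and $|\zeta_j-\zeta_j'|$ are at most $|t-\zeta_j|$. So for $s,t\in[-1,1]$,
$$|s-\zeta_j|\,|t-\zeta_j'|\le(2+|\zeta_j-\zeta_j'|)\,|t-\zeta_j'|\le4|t-\zeta_j|.$$
Multiplying over $j$ gives $|P(s)||Q(t)|\le4^r|P(t)|$, where $Q(t)=t^{r-q}\prod_j(t-\zeta_j')$. Since $Q$ is monic of degree $r$, we have $\|Q\|_w\ge\sqrt\gamma$. This proves (7).

By (7), (3) and the equivalence of norms on $\mathcal P$,
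$$|P|_{x,h}\le CL\|P\|_w/\sigma. \tag{8}$$
Write $g=P+u$ as in Appendix A. By (5) and (3), $\|P\|_w\le\|g\|_w+C\sigma[g]/L$. By (6), $|J_xu|_{x,h}\le C[g]$. Hence $|J_xg|_{x,h}\le C([g]+L\|g\|_w/\sigma)$, and Lemma 10 bounds $[\theta g]$.

Finally, $w_i=1$ on the support of $\theta$, so $\sum_i(\theta g)(x_i)^2\le C\|g\|_w^2$. ∎

**Upper bounds.** Theorem 1 and (3) give
$$MSE\le(1+4\lambda)\sigma^2K_\nu+2^{2r+3}L^2\Delta_\nu^2.$$
The risk of a linear estimator is the same for all error laws in (1), so its maximum is at least $R_\nu(x)$. Also $\sigma\sqrt{K_\nu}$ is the maximum of $P^{(\nu)}(x)$ over $\|P\|_w\le\sigma$. By (8) this is at most $CLh^{\beta-\nu}$. Since $\Delta_\nu\le h^{\beta-\nu}$, the last bound of the theorem follows.

**Lower bound for the variance term.** Take $P\in\mathcal P$ with $\|P\|_w=\sigma$ and $P^{(\nu)}(x)=\sigma\sqrt{K_\nu}$. Take a cutoff $\theta$ for $(x,h)$ equal to $1$ near $x$. Lemma 11 gives $\|\theta P\|_*\le C$, so $\omega_\nu(x)\ge c\sigma\sqrt{K_\nu}$.

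**Lower bound for the bias term.** We may assume $\nu\ge1$ and $\rho_\nu>0$, since otherwise $\Delta_\nu=0$. Take $x=0$ and write $\pi(t)=\sum_j\pi_jt^j$. We claim that
$$\rho_\nu|\pi_\nu|+|\pi_{\nu-1}|\ge c\,\rho_\nu\cdots\rho_r. \tag{9}$$
Up to sign, $\pi(\rho_\nu s)/(\rho_\nu^\nu\rho_{\nu+1}\cdots\rho_r)$ equals
$$q(s)=\prod_{j\le\nu}(s-v_j)\prod_{j>\nu}(1-v_js),\qquad |v_j|\le1,\quad |v_\nu|=1.$$
In terms of the coefficients of $q$, (9) says that $|q_\nu|+|q_{\nu-1}|\ge c$. The parameters $v_j$ range over a compact set, so it suffices to show that these two coefficients never vanish together.

If they did, the nonzero polynomial $q^{(\nu-1)}$ would have a multiple zero at $0$. The polynomial $q$ and its derivatives have only real zeros. For such a polynomial, a multiple zero of the derivative is also a zero of the polynomial, by counting zeros with Rolle's theorem. Thus $q$ would vanish at $0$ to order at least $\nu+1$. Its order there is at most $\nu-1$, so (9) holds.

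For $j=0,1$, fix a smooth $\psi_j$ supported in $(-1,1)$, with $|\psi_j|\le1$ and $\psi_j(s)=s^j$ near $0$. Put
$$g_j(t)=L\rho_r^\alpha\,\pi(t)\,\psi_j(t/\rho_r).$$
All zeros of $\pi$ lie in $[-\rho_r,\rho_r]$, so scaling gives $[g_j]\le CL$. Since $\rho_r\le h$, we also have $\sum_ig_j(x_i)^2\le L^2h^{2\alpha}\gamma\le2\lambda\sigma^2$. Hence $\|g_j\|_*\le C$. Evaluating $g_j^{(\nu)}(0)$, and using (9) with $\rho_\nu\le\rho_r$, we get
$$\omega_\nu(0)\ge cL\rho_r^\alpha\big(|\pi_\nu|+|\pi_{\nu-1}|/\rho_r\big)\ge cL\Delta_\nu .$$
Lemma 9 completes the proof. ∎

## Appendix C. Proof of Theorem 4

We show that each local error has bounded norm $\|\cdot\|_*$ in mean square, so that all its derivatives are controlled by $\omega_\nu$. This is the principle behind interpolatory algorithms in optimal recovery (Micchelli and Rivlin, 1977).

Write $h_j=h(t_j)$ and $\theta_j=\chi_{j-1}-\chi_j$. The Lipschitz property gives $3/4\le h_j/h_{j-1}\le5/4$. So both intervals adjacent to $t_j$ have length between $h_j/5$ and $h_j/3$, and $\theta_j$ is a cutoff for $(t_j,h_j)$.

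Let $e_j=\hat P_j-m$, so that $[e_j]\le L$. With the weights and projection of the $j$th window, (5) and (3) give
$$E\|e_j\|_w^2=\|Hm-m\|_w^2+E\|H\epsilon\|_w^2\le2\lambda\sigma^2+(r+1)\sigma^2.$$
Lemma 11 yields $E\|\theta_je_j\|_*^2\le C$. By the definition of $\omega_\nu$,
$$E\big((\theta_je_j)^{(\nu)}(x)\big)^2\le C\omega_\nu(x)^2\qquad\text{for all }x\text{ and }\nu.$$
Now $\hat m-m=\sum_j\theta_je_j$, and at most two terms are nonzero near any point. Lemma 9 finishes the proof. ∎

## Appendix D. Proof of Theorem 5

The theorem rests on a family of bumps with bounded overlap that is nearly extremal everywhere.

**Lemma 12** *There is a countable family $(\varphi_j)$ with $\|\varphi_j\|_*\le C$ such that:*

1. *every point has a neighborhood that meets at most $C$ of the supports;*
2. *$\max_j|\partial^\nu\varphi_j(y)|\ge c\,\omega_\nu(y)$ for all $y\in\mathbb R^d$ and $|\nu|\le r$.*

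The proof compares a convex set of jets with rescaled balls, and uses a bounded number of critical scales at each point. This idea comes from the work of Fefferman (2005), Fefferman and Klartag (2009) and Carruth et al. (2020) on Whitney's problem. None of their theorems is needed here.

*Proof.* Dividing $m$, $Y$ and $\sigma$ by $L$, assume $L=1$. Let $D=\dim\mathcal P$. For $\delta\le\delta'$,
$$(\delta/\delta')^\beta|P|_{x,\delta}\le|P|_{x,\delta'}\le(\delta/\delta')^\alpha|P|_{x,\delta}. \tag{10}$$
For $|x-y|\le\delta$, Taylor's theorem gives
$$|P|_{y,\delta}\asymp|P|_{x,\delta},\qquad |J_xf-J_yf|_{x,\delta}\le C[f]\,(|x-y|/\delta)^\alpha. \tag{11}$$

*Step 1: critical scales.* Let $S(x)=\{J_xf:\|f\|_*\le1\}$. This set is convex and symmetric, and it contains all sufficiently small polynomials. Its elements are uniformly bounded at the design points by Taylor's theorem, so it is bounded by (D). By John's theorem there is a centered ellipsoid $\mathcal E(x)$ with
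$$\mathcal E(x)\subset S(x)\subset C\mathcal E(x).$$

Let $s_1(x,\delta)\ge\dots\ge s_D(x,\delta)>0$ be its semi-axes in the Euclidean norm $|\cdot|_{x,\delta}$. By the min–max principle, each $s_i(x,\cdot)$ obeys the inequalities (10). So there is a unique $\delta_i(x)$ with $s_i(x,\delta_i(x))=1$, and $\delta_1(x)\ge\dots\ge\delta_D(x)$.

*Step 2: the scales vary slowly.* Fix $x$ and $i$, and put $\delta=\delta_i(x)$. The unit vectors along the $i$ longest axes lie in $\mathcal E(x)$. So there are $f_1,\dots,f_i$ with $\|f_k\|_*\le1$ whose jets at $x$ are orthonormal for $|\cdot|_{x,\delta}$. By (11), there is a constant $\eta\in(0,1)$ such that
$$\Big|\sum_{k\le i}v_kJ_yf_k\Big|_{y,\delta}\ge c|v|\qquad\text{for all }v\in\mathbb R^i\text{ and }|y-x|\le\eta\delta. \tag{12}$$
The sum in (12) lies in $C|v|\,\mathcal E(y)$. The min–max principle gives $s_i(y,\delta)\ge c$, and then (10) gives $\delta_i(y)\ge c_1\delta_i(x)$ for a constant $c_1\in(0,1)$. If $\delta_i(y)\ge\delta_i(x)$, the same argument applies with $x$ and $y$ exchanged. Thus
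$$c_1\le\delta_i(y)/\delta_i(x)\le1/c_1\qquad\text{whenever }|y-x|\le\eta\max\{\delta_i(x),\delta_i(y)\}. \tag{13}$$

*Step 3: the bumps.* Put $\kappa=c_1\eta/8$. For each $i$, choose a maximal set $X_i$ such that the open balls of radius $\kappa\delta_i(x)$ about the points $x\in X_i$ are disjoint. This set is countable.

For any $y$, maximality gives an $x\in X_i$ with $|y-x|\le\kappa(\delta_i(x)+\delta_i(y))$. By (13),
$$|y-x|\le\eta\delta_i(x)/4. \tag{14}$$

For $x\in X_i$, take a cutoff $\theta$ for $(x,\delta_i(x))$ that equals $1$ within distance $\eta\delta_i(x)/3$ of $x$ and vanishes beyond distance $\eta\delta_i(x)/2$. The family $(\varphi_j)$ consists of the products $\theta f_1,\dots,\theta f_i$, with the $f_k$ from Step 2, over all $i\le D$ and $x\in X_i$. Lemma 10 and the bound $|\theta|\le C$ give $\|\varphi_j\|_*\le C$.

Suppose that the support of the cutoff at $x\in X_i$ meets the ball of radius $\eta\delta_i(y)$ about $y$. Two applications of (13) give $\delta_i(x)\asymp\delta_i(y)$, and so $|x-y|\le C\delta_i(y)$. The small balls are disjoint, so comparing volumes shows that there are at most $C$ such $x$. This proves property 1.

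*Step 4: the bumps generate $S(y)$.* Fix $y$. Write $S=S(y)$, $\delta_i=\delta_i(y)$ and $|\cdot|_i=|\cdot|_{y,\delta_i}$. Let $B_i$ be the unit ball of $|\cdot|_i$, and put $B_{D+1}=\{0\}$.

For each $i$ choose $x\in X_i$ satisfying (14). With its functions $f_k$, define
$$A_iv=\sum_{k\le i}v_kJ_yf_k,\qquad v\in\mathbb R^i.$$
The cutoff equals $1$ near $y$, so each $J_yf_k$ is the jet of a bump. Let $G\subset S$ be the symmetric convex hull of all these jets, over all $i$. By (10), (12) and (13),
$$A_iv\in\sqrt D\,|v|\,G,\qquad |A_iv|_i\ge c|v|. \tag{15}$$
We claim that
$$S\cap B_i\subset CG+C(S\cap B_{i+1}),\qquad 1\le i\le D. \tag{16}$$

For $i=D$, the map $A_D$ is onto, and (15) gives $B_D\subset CG$.

Let $i<D$. Let $V$ be the span of the $i$ longest axes of $\mathcal E(y)$ for the norm $|\cdot|_{i+1}$, and let $Q$ be the orthogonal projection onto $V$ in that norm. The other semi-axes are at most $1$. Hence, with $t=(\delta_{i+1}/\delta_i)^\alpha\le1$,
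$$|P-QP|_{i+1}\le C,\qquad |P-QP|_i\le Ct\qquad(P\in S). \tag{17}$$
By (15) and (17), there is a constant $t_*>0$ such that $t<t_*$ implies $|QA_iv|_i\ge c|v|$ for all $v$.

If $t\ge t_*$, then $B_i\subset CB_{i+1}$ by (10), and (16) is immediate.

If $t<t_*$, then $QA_i$ is a bijection from $\mathbb R^i$ onto $V$. For $P\in S\cap B_i$, (17) gives $|QP|_i\le C$. So $QP=QA_iv$ for some $|v|\le C$. Then
$$P-A_iv=(P-QP)-(A_iv-QA_iv)\in CB_{i+1}.$$
This difference also lies in $CS$, and $A_iv\in CG$. Thus (16) holds.

Since $\mathcal E(y)\subset B_1$, we have $S\subset C(S\cap B_1)$. Applying (16) for $i=1,\dots,D$ gives $S\subset CG$. A linear functional attains its maximum over $G$ at a generator or its negative, which proves property 2. ∎

To prove the theorem we use Assouad's hypercube argument (see Tsybakov, 2009). Let $\Pi$ be the law of
$$m=c_0\sum_j\xi_j\varphi_j,$$
where the $\xi_j$ are independent uniform signs. The sum is locally finite, and at most $C$ terms affect the derivatives at any two given points. For a small constant $c_0$ we therefore have $[m]\le L$ for all signs, and $\|c_0\varphi_j\|_*\le1$ for all $j$.

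Given $x$ and $\nu$, choose $j$ by property 2 and condition on all signs other than $\xi_j$. The two-point argument of Lemma 9 bounds the conditional Bayes risk below by
$$\Phi(-1)\,c_0^2\,(\partial^\nu\varphi_j(x))^2\ge c\,\omega_\nu(x)^2\ge cR_\nu(x).\qquad∎$$

## Appendix E. Proof of Theorem 6 and Corollary 7

We use the following result. The $C^{r,\alpha}$ norm of $F$ is the larger of $[F]$ and $\max_{|\mu|\le r}\sup|\partial^\mu F|$.

**Extension theorem (Fefferman, 2009).** *Let $U\subset\mathbb R^d$, and for $x\in U$ let $\mathcal S(x)\subset\mathcal P$ be closed, convex and symmetric. Suppose that $J_x(PQ)\in A\mathcal S(x)$ whenever $P\in\mathcal S(x)$, $Q\in\mathcal P$, $0<\delta\le1$ and*
$$|\partial^\mu P(x)|\le\delta^{\beta-|\mu|},\qquad|\partial^\mu Q(x)|\le\delta^{-|\mu|}\qquad(|\mu|\le r).$$
*Say that $F$ fits a field of polynomials $e=(e_x)_{x\in U}$ at level $M$ if $\|F\|_{C^{r,\alpha}}\le M$ and $J_xF-e_x\in M\mathcal S(x)$ for all $x\in U$. Then there is a linear map $\mathcal T$, defined on the fields that can be fitted at some level, with this property: if some function fits $e$ at level $M$, then $\mathcal Te$ fits $e$ at level $A'M$. The constant $A'$ depends only on $A$, $r$ and $d$.*

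Keep the notation of Appendix D, with $L=1$. For large $t$, replace $x_i$ by $x_i/t$, $m$ by $t^{-\beta}m(t\,\cdot)$ and $\sigma$ by $t^{-\beta}\sigma$. Ratios of risks are unchanged. So we may assume that $\Omega$ lies in the unit ball $U$ and that $\delta_1(0)\le1$.

Let $\mathcal S(x)$ be the closure of $S(x)$. To check the hypothesis, take $P,Q,\delta$ as in the statement. Then $P/2=J_xf$ for some $f$ with $\|f\|_*\le1$. If $\theta$ is a cutoff for $(x,\delta)$ equal to $1$ near $x$, then $\theta Q$ is also a cutoff. Lemma 10 gives $\|\theta Qf\|_*\le C$, so $J_x(PQ)\in CS(x)$.

Define
$$\mathcal T_0e=e_0+\mathcal T\big((e_x-e_0)_{x\in U}\big).$$
Let $\|\cdot\|_x$ be the Euclidean norm on $\mathcal P$ with unit ball $\mathcal E(x)$. Fix a smooth, compactly supported $\theta_0$ equal to $1$ near the closure of $U$.

If $\sup_x\|e_x\|_x\le1$, then $|e_0|_{0,1}\le1$, so $-\theta_0e_0$ fits $(e_x-e_0)$ at level $C$. If $m\in\mathcal F$, then $\theta_0(m-J_0m)$ fits $(J_xm-J_0m)$ at level $C$. Writing $Jm=(J_xm)_{x\in U}$, we conclude that for $x\in U$,
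$$|\partial^\nu\mathcal T_0e(x)|\le C\omega_\nu(x)\sup_z\|e_z\|_z,\qquad |\partial^\nu(\mathcal T_0Jm-m)(x)|\le C\omega_\nu(x). \tag{18}$$

Apply Lemma 9 to each coordinate of $J_xm$ in an orthonormal basis for $\|\cdot\|_x$. This gives linear estimators $y_x=\sum_iY_iW_{i,x}$, with $W_{i,x}\in\mathcal P$, such that
$$\|Ey_x-J_xm\|_x\le C\quad(m\in\mathcal F),\qquad \sigma^2\sum_i\|W_{i,x}\|_x^2\le C.$$
Set $\hat m=\mathcal T_0y=\sum_iY_i\,\mathcal T_0W_i$. By (18), the bias of $\partial^\nu\hat m(x)$ is at most $C\omega_\nu(x)$.

For the variance, use these bases to identify bounded fields with bounded real functions on $U\times\{1,\dots,D\}$. By (18), the functional $\Lambda e=\partial^\nu\mathcal T_0e(x)$ has norm at most $C\omega_\nu(x)$ on this space. It is integration against a finitely additive signed measure. Let $|\Lambda|$ be its variation. The Cauchy–Schwarz inequality gives $(\Lambda W_i)^2\le\|\Lambda\|\,|\Lambda|(W_i^2)$. Hence
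$$Var[\partial^\nu\hat m(x)]=\sigma^2\sum_i(\Lambda W_i)^2\le\|\Lambda\|^2\sup_z\sigma^2\sum_i\|W_{i,z}\|_z^2\le C\omega_\nu(x)^2.$$
Lemma 9 now gives Theorem 6.

For Corollary 7, bound the supremum over $\mathcal F$ below by the average under $\Pi$, and apply Theorem 5 to each term. The upper bound is the weighted sum of the bounds in Theorem 6, or in Theorem 4 when $d=1$. ∎

## Appendix F. Proof of Proposition 8

Let $a=n^{-1/4}$, and put $n/4$ observations at each of
$$A=(0,0),\qquad A'=(a,a^2),\qquad B=(1,0),\qquad B'=(1,-a).$$
No three of these points are collinear. The difference estimator
$$(\bar Y_{A'}-\bar Y_A)/a+\bar Y_{B'}-\bar Y_B$$
has mean $\partial_1m(0)+a\{\partial_2m(A)-\partial_2m(B)\}+O(a)=\partial_1m(0)+O(a)$, uniformly on $\mathcal F$. Its variance is $O(1/(na^2))$, so its risk is $O(n^{-1/2})$.

Now take $m(t)=t_1^2/2$, which lies in $\mathcal F$ and has $\partial_1m(0)=0$. By Cramer's rule and the Cauchy–Binet formula, the expectation of a full-rank weighted linear fit is a convex combination of the planes that interpolate $m$ at three of the sites. For the triples $AA'B$, $AA'B'$, $ABB'$ and $A'BB'$, the slopes of these planes in $t_1$ are
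$$\frac12,\qquad\frac{1+a}4,\qquad\frac12,\qquad\frac{1+a}2.$$
The bias is therefore at least $1/4$. ∎
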